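# Local minimizers of the nonconvex semi-infinite program for FIR filter magnitude design

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimax design of the magnitude response of a real finite impulse response (FIR) filter is a nonconvex semi-infinite programming problem, and general-purpose methods solve it only locally. We ask how bad a local minimizer can be. Apart from degenerate cases in which local minimizers are global, we characterize them by an alternation theorem, where pairs of reciprocal real zeros of the filter act as additional alternation points. For specifications that are constant on each of finitely many bands, we prove that every local minimizer with $n$ coefficients is at least as good as the best filter with $n-C$ coefficients, where $C$ depends only on the band edges. For lowpass specifications of this kind, all non-global local minimizers share one magnitude response, and an explicit criterion gives values of $C$. Examples show that non-global local minimizers occur in some lowpass problem of each length $n\ge4$, and that a non-constant target can produce exponentially many of them.

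**Keywords** Nonlinear semi-infinite programming · FIR filter design · Spurious local minimizer · Alternation theorem

## 1 Introduction

An FIR filter with real coefficients, or taps, $x\in\mathbb R^n$ has the frequency response $H(x,y)=\sum_{k=1}^n x_ke^{-\mathrm iy(k-1)}$. This paper studies the nonconvex semi-infinite programming (SIP) problem

$$
(\mathrm{FIR}_n):\quad
\begin{aligned}
&\min_{(x,\delta)\in\mathbb R^{n+1}}\ \delta\\
&\text{subject to}\quad |H(x,y)|\le u(y,\delta):=u_0(y)+\delta u_1(y),\quad y\in Y^+,\\
&\phantom{\text{subject to}}\quad |H(x,y)|\ge \ell(y,\delta):=\ell_0(y)-\delta\ell_1(y),\quad y\in Y^-.
\end{aligned}
$$

The sets $Y^\pm\subset[0,\pi]$ are compact and the four data functions are continuous. We assume that $\ell_1>0$, that $u_1\ge0$, and that $u_0>0$ wherever $u_1=0$. The infimum is denoted by $\rho_n$; it is nonincreasing in $n$. A local minimizer with $\delta>\rho_n$ is called *spurious*. The model covers weighted Chebyshev approximation of a desired magnitude, with or without a fixed bound in the stopband.

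Görner, Potchinkov and Reemtsen [5] solve nonconvex design problems of this type directly by an SIP method. Shiu and Wu [11] combine cutting planes with the adaptive convexification of Floudas and Stein [4], and their larger test problem is an instance of $(\mathrm{FIR}_{91})$ with an added box constraint. Their theory provides approximate stationary points. It leaves open how a locally optimal filter compares with the best one.

The global problem is well understood, because it becomes quasiconvex in the coefficients of $|H|^2$. This change of variables underlies the design methods in [6, 12], the alternation criterion for global optimality in [3], and the least-squares results in [7]. However, a parametrization can create local minimizers at points where it is not open [10]. Legat, Yuan and Parrilo [9] prove that least-squares fitting of a univariate polynomial by a sum of two squares has no spurious second-order critical points. That setting corresponds to complex filter coefficients. Kohn et al. [8] show that optimization over products of real polynomials can have non-global local minimizers associated with repeated roots. The parity obstruction in Lemma 1 below has the same origin as theirs.

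We know of no earlier description of the local minimizers of $(\mathrm{FIR}_n)$, or bound on their error. We prove the following results.

- Nondegenerate local minimizers are characterized by $n+1$ alternation points, some of which may lie outside the frequency range (Theorem 2).
- If the data are constant on each of finitely many bands, every local minimizer satisfies $\delta\le\rho_{n-C}$, where $C$ depends only on the band edges (Theorem 3).
- If such a problem is a lowpass problem, at most one magnitude response is spurious. One may take $C=2$ when the two band edges sum to at least $\pi$, and $C=8$ for the edges $\pi/5$ and $\pi/4$ used in [11] (Theorem 4).

These results concern local minimizers, not arbitrary stationary points, and we omit the box constraint. The test problem of [11] contains a frequency-dependent prefilter gain. Theorem 2 allows this gain, whereas Theorems 3 and 4 require it to be constant.

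Throughout, $N=n-1$, the space of real polynomials of degree at most $N$ is $\Pi_N$, and $h_x(z)=\sum_{k=1}^nx_kz^{k-1}$. We use the Fejér–Riesz theorem in the following form (cf. [12]).

**Theorem 1** *For each $x\in\mathbb R^n$ there is a unique $P_x\in\Pi_N$ with $P_x(\cos y)=|H(x,y)|^2$. Conversely, every nonzero $P\in\Pi_N$ that is nonnegative on $[-1,1]$ equals $P_x$ for some $x\in\mathbb R^n$ such that $h_x$ has degree $N$ and has all its zeros in the closed unit disc.*

We call this $x$ a *canonical factor* of $P$.

Section 2 collects the preliminary lemmas, and Sect. 3 proves the alternation theorem. The error bounds are established in Sect. 4. Section 5 gives examples that show the limits of these bounds.

## 2 Preliminaries

### 2.1 Zeros of the squared magnitude

We regard a nonzero element of $\Pi_N$ as having $N$ zeros on the Riemann sphere, with any missing zeros placed at $\infty$. Let $J(z)=(z+1/z)/2$, with $J(0)=J(\infty)=\infty$. We have $P_x(J(z))=h_x(z)h_x(1/z)$ and

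$$(\alpha z-\beta)(\alpha/z-\beta)=\alpha^2+\beta^2-2\alpha\beta J(z).$$

Hence $J$ maps the zeros of $h_x$ onto those of $P_x$, counting multiplicities. Replacing a real factor $z-r$ of $h_x$ by $1-rz$ leaves $P_x$ unchanged. We call this *reflecting* the zero $r$.

**Definition 1** Let $x\ne0$ and $-1<r<1$. If both $r$ and $1/r$ are zeros of $h_x$ of odd multiplicity, then $\tau=J(r)$ is an *exterior point* of $x$. It is a zero of $P_x$ of even order, and it lies outside $[-1,1]$. Its *sign* $s(\tau)$ is the sign of $P_x$ in a punctured real neighborhood of $\tau$. If $\tau=\infty$, its sign is that of the leading coefficient of $P_x$.

Nonreal zeros of a real polynomial come in conjugate pairs. So, in this situation, $h_{x'}$ has a real zero near $r$ for every $x'$ near $x$. Therefore

$$P_{x'}\text{ has a zero in }\mathbb R\cup\{\infty\}\text{ near each exterior point of }x.\tag{1}$$

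The next lemma shows that (1) is the only restriction on nearby positive squared magnitudes.

**Lemma 1** *Let $x\ne0$, and let $P_\nu\to P_x$ in $\Pi_N$ with $P_\nu>0$ on $[-1,1]$. Suppose that every exterior point of $x$ is a limit of zeros of $P_\nu$ lying in $\mathbb R\cup\{\infty\}$. Then there are $x^\nu\to x$ with $P_{x^\nu}=P_\nu$.*

*Proof* We choose a preimage under $J$ for each zero of $P_\nu$, so that the resulting multiset is invariant under conjugation and converges to the zeros of $h_x$. The zeros of $P_\nu$ cluster at the distinct zeros $\tau$ of $P_x$, and we treat each cluster separately.

If $\tau=\pm1$, choose the preimages in the open unit disc. Otherwise $\tau$ has two distinct preimages $\zeta$ and $1/\zeta$, and $J$ is invertible near each. Let $a$ and $b$ be their multiplicities in $h_x$. Of the $a+b$ zeros in the cluster, we must lift $a$ near $\zeta$ and $b$ near $1/\zeta$.

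- If $\tau$ is nonreal, make any such choice, and make the conjugate choice at $\bar\tau$.
- If $-1<\tau<1$, then $1/\zeta=\bar\zeta$ and $a=b$. The cluster contains no real zero. Lift its members in the upper half-plane near $\zeta$, and their conjugates near $\bar\zeta$.
- If $\tau\in(\mathbb R\cup\{\infty\})\setminus[-1,1]$, we need a conjugation-invariant part of the cluster with $a$ members. For even $a$, assemble it from conjugate pairs and pairs of real zeros. For even $b$, take the complement of such a part with $b$ members. If both are odd, use the real zero given by the hypothesis and $(a-1)/2$ pairs.

Let $\tilde x^\nu$ be a real unit vector whose polynomial has the chosen zeros. With suitable signs, $\tilde x^\nu\to x/\|x\|$. The polynomials $P_\nu$ and $P_{\tilde x^\nu}$ have the same zeros and are nonnegative on $[-1,1]$. Thus $P_\nu=c_\nu^2P_{\tilde x^\nu}$ with $c_\nu\to\|x\|$, and we take $x^\nu=c_\nu\tilde x^\nu$. □

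### 2.2 Active points

**Definition 2** Let $(x,\delta)$ be feasible, and let $t=\cos y$ with $y\in[0,\pi]$. We call $t$ an *upper point* if $y\in Y^+$ and $|H(x,y)|=u(y,\delta)$. We call it a *lower point* if $P_x(t)=0$, or if $y\in Y^-$ and $|H(x,y)|=\ell(y,\delta)$. The pair $(x,\delta)$ is *regular* if $x\ne0$ and no point is both upper and lower. In that case we set $s(t)=+1$ at upper points and $s(t)=-1$ at lower points.

A polynomial $Q$ is *strictly feasible at level $\delta$* if $Q>0$ on $[-1,1]$ and $\sqrt{Q(\cos y)}$ satisfies all constraints of $(\mathrm{FIR}_n)$ strictly. If $(x,\delta)$ is regular, such a polynomial satisfies

$$s(t)\,(Q-P_x)(t)<0\quad\text{at every upper or lower point }t.\tag{2}$$

**Lemma 2** (a) *Every spurious local minimizer is regular.*

(b) *Let $(x,\delta)$ be regular and $m\ge1$. Then $\rho_m<\delta$ if and only if some $Q\in\Pi_{m-1}$ is strictly feasible at level $\delta$.*

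*Proof* (a) Suppose that $\cos y$ is both upper and lower. If $u(y,\delta)=\ell(y,\delta)$, no smaller level is feasible, because $\ell_1>0$. Otherwise $u(y,\delta)=0$, which forces $u_1(y)>0$ and gives the same conclusion. Next suppose that $x=0$ and that $(x',\delta')$ is feasible with $\delta'<\delta$. Then $(\theta x',\delta+\theta(\delta'-\delta))$ is feasible for $0\le\theta\le1$, so $(0,\delta)$ is not a local minimizer.

(b) Regularity gives $u(\cdot,\delta)>0$ on $Y^+$. If $(x',\delta')$ is feasible for $(\mathrm{FIR}_m)$ with $\delta'<\delta$, then $(1-\eta)P_{x'}+\eta'$ is strictly feasible at level $\delta$ for $0<\eta'\ll\eta\ll1$. The converse follows from Theorem 1 and the compactness of $Y^\pm$. □

## 3 Alternation theorem for local minimizers

We place $\infty$ to the right of all real numbers. For $R\in\Pi_N$, we write $R(\infty)$ for the coefficient of $t^N$. Any $N+1$ distinct evaluations $R\mapsto R(t)$, $t\in\mathbb R\cup\{\infty\}$, are linearly independent. Any $N+2$ of them satisfy one linear relation, whose coefficients are nonzero and alternate in sign. Indeed, divided differences of $R$ of order $N+1$ vanish, and those of order $N$ equal $R(\infty)$.

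**Definition 3** An *alternation set* of a regular pair consists of $N+2$ points $t_0<\dots<t_{N+1}\le\infty$, each of them upper, lower or exterior, with $s(t_{i+1})=-s(t_i)$ for all $i$.

**Theorem 2** *Let $(x,\delta)$ be regular.*

(a) *It is a local minimizer of $(\mathrm{FIR}_n)$ if and only if it has an alternation set.*

(b) *It is a global minimizer if and only if it has an alternation set contained in $[-1,1]$.*

(c) *Every alternation set contains a lower point at which $P_x>0$.*

Part (b) is a form of the classical criterion [1, 3], and the separation argument below is the usual one.

*Proof* Write $P=P_x$. For an alternation set, the linear relation takes the form

$$\sum_i\lambda_is(t_i)R(t_i)=0\quad\text{for all }R\in\Pi_N,\qquad\lambda_i>0.\tag{3}$$

Thus $s(t_i)R(t_i)\le0$ for all $i$ implies $R=0$. If (c) failed, this would apply to $R=-P\ne0$. This proves (c).

Suppose that an alternation set exists, and let $(x',\delta')$ be feasible with $x'$ near $x$ and $\delta'\le\delta$. Replace each exterior $t_i$ by a nearby zero $t_i'$ of $P_{x'}$, as in (1), and put $t_i'=t_i$ for the other points. Near an exterior point $\infty$, read evaluation as $R\mapsto t^{-N}R(t)$, which is continuous there. The linear relation depends continuously on the points. Hence (3) holds at the points $t_i'$, with the same signs and new positive weights.

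The polynomial $R=P_{x'}-P$ satisfies $s(t_i)R(t_i')\le0$ for every $i$. At upper and lower points this follows from feasibility. At exterior points it follows from $R(t_i')=-P(t_i')$. Therefore $P_{x'}=P$, and (c) together with $\ell_1>0$ gives $\delta'=\delta$. So $(x,\delta)$ is a local minimizer. If the set has no exterior point, $x'$ need not be near $x$, and the minimizer is global.

Suppose next that no alternation set exists. The functionals $R\mapsto s(t)R(t)$, taken over all upper, lower and exterior points, form a compact set. If its convex hull contained zero, Carathéodory's theorem would give a positive relation among at most $N+2$ of them. By the facts preceding Definition 3, these points would form an alternation set. Hence some $R\in\Pi_N$ satisfies $s(t)R(t)<0$ at all upper, lower and exterior points.

For small $\theta>0$, the polynomial $P+\theta R$ is strictly feasible at level $\delta$. Indeed, $R$ has the favorable sign near the points where an inequality is tight, and elsewhere there is uniform slack. At an exterior point $\tau$ we have $s(\tau)(P+\theta R)(\tau)<0$, while $s(\tau)P>0$ on both sides of $\tau$. So $P+\theta R$ has a real zero tending to $\tau$ as $\theta\to0$. For $\tau=\infty$, apply this argument to $t^{-N}(P+\theta R)(t)$ in the variable $1/t$.

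Lemma 1 now gives filters arbitrarily close to $x$ that are feasible at levels slightly below $\delta$. This completes (a).

Finally, if $(x,\delta)$ is a global minimizer, so is $(\hat x,\delta)$ for a canonical factor $\hat x$ of $P$. This pair has the same upper and lower points and no exterior point. Applying (a) to it completes (b). □

**Remark 1**

(i) A local minimizer without exterior points is global. This includes every minimum-phase local minimizer.

(ii) If $(x,\delta)$ is spurious, then $(\hat x,\delta)$ has the same magnitude response and is not a local minimizer. Passing to a canonical factor therefore permits further descent.

(iii) The subproblems of the method in [11] restrict the index sets and add a continuous convexification term, depending on $y$ alone, to each constraint. Apart from the box, they again have the form $(\mathrm{FIR}_n)$, provided this term stays below the fixed bound in the stopband. Theorem 2 then applies to them as well.

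## 4 Error bounds for local minimizers

**Assumption 1** The sets $Y^+$ and $Y^-$ are finite unions of closed intervals, and the data functions are constant on each interval.

Let $\mathcal E$ consist of $\pm1$ and the cosines of the endpoints of these intervals. We call its elements *edges* and put $B=|\mathcal E|$. An upper or lower point that is not an edge is a local extremum of $P_x$. Hence

$$P_x'(t)=0\quad\text{at every finite point }t\notin\mathcal E\text{ of an alternation set.}\tag{4}$$

**Theorem 3** *Under Assumption 1 there is an integer $C$, depending only on $\mathcal E$, such that every local minimizer of $(\mathrm{FIR}_n)$ with $n>C$ satisfies*

$$\delta\le\rho_{n-C}.$$

The proof compares $P_x$ with a better polynomial $Q$ of much lower degree. Then $P_x$ and $P_x-Q$ share many leading coefficients. We show that this leaves $P_x'$ with too few zeros outside $[-1,1]$.

*Proof* Suppose the theorem is false. Then there is a sequence of problems with the same $\mathcal E$, and of local minimizers with $\delta>\rho_{n-C}$, along which $C\to\infty$. We suppress the sequence index and discard finitely many terms when necessary. Zeros are counted with multiplicity.

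The minimizers are spurious, so they are regular and have alternation sets. Write $P=P_x$ and $M=\deg P$. By Lemma 2, some $Q$ of degree at most $N-C$ is strictly feasible at level $\delta$.

*Step 1: Counting the points.* If $P$ were constant, each component of $[-1,1]\setminus\mathcal E$ would carry points of only one sign, and we would have $N+2\le2B$. So $P$ is not constant. At least $N+1$ points of the alternation set are finite, and (4) gives $M-1\ge N+1-B$. Hence

$$c:=M-\deg Q\ge C+2-B\to\infty.$$

If $\infty$ is an exterior point, then $M\le N-2$. In all cases we can therefore retain $M+2$ consecutive finite points of the alternation set. Let $k_+$ of them lie in $(1,\infty)$ and $k_-$ in $(-\infty,-1)$, and put $k=k_++k_-$. Denote the others by $a_0<\dots<a_d$, where $d=M+1-k$.

Let $n_+$ and $n_-$ be the numbers of zeros of $P'$ in $(1,\infty)$ and $(-\infty,-1)$. Exterior points are multiple zeros of $P$, and $P$ changes sign between consecutive retained ones on the same side. Rolle's theorem gives

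$$n_\pm\ge3k_\pm-2.\tag{5}$$

With (4), this yields $(d+1-B)+(3k-4)\le M-1$, that is, $2k\le B+1$. So $k$ is bounded and $d\to\infty$.

By (2), the polynomial $\Delta=Q-P$ has a zero $r_i\in(a_{i-1},a_i)$ for $i=1,\dots,d$. Since $\deg\Delta=M$, we have $k\ge1$ and

$$\Delta=\kappa\Delta_0Z,\qquad\Delta_0(t)=\prod_{i=1}^d(t-r_i).$$

Here $\kappa>0$, and $Z$ has degree $k-1$ and a coefficient vector of norm one.

*Step 2: A limiting identity.* Put $A(t)=\prod_{i=0}^d(t-a_i)$ and $V(t)=\prod_{a_i\in\mathcal E}(t-a_i)$. The functions

$$f_1=\frac{\Delta_0}{A},\qquad f_2=\frac{\Delta_0'}{d\,\Delta_0}$$

both have the form $\int(t-v)^{-1}\,\mathrm d\mu(v)$ for a probability measure $\mu$ on $[-1,1]$. For $f_1$ this follows from the interlacing of the $r_i$ and the $a_i$. By (4), $G=-VP'/(d\kappa A)$ is a polynomial, and its degree is $\deg V+k-3$. From $-P'=\Delta'-Q'$ we obtain

$$G=Vf_1\Bigl(f_2Z+\frac{Z'}{d}\Bigr)-\frac{VQ'}{d\kappa A}.\tag{6}$$

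The Laurent expansion of the last term at infinity contains no power above $t^{B+k-3-c}$. Since $c\to\infty$, each fixed coefficient of that term is eventually zero.

Pass to a subsequence along which $k_\pm$ and $V$ are fixed, $Z\to\bar Z\ne0$, and both probability measures converge weakly. Comparing Laurent coefficients in (6), we find that $G$ converges to a polynomial $\bar G$ with

$$\bar G=V\bar f_1\bar f_2\bar Z.\tag{7}$$

This holds near infinity, and hence on $\mathbb C\setminus[-1,1]$ by analytic continuation. In particular $\bar G\neq0$ and $\deg\bar G=\deg V-2+\deg\bar Z$. So exactly $k-1-\deg\bar Z$ zeros of $G$ tend to infinity.

After passing to a further subsequence, let $w_\pm$ be the number of real zeros of $G$ tending to $\pm\infty$. Let $z_+$ and $z_-$ count the zeros of $\bar Z$ in $[1,\infty)$ and $(-\infty,-1]$. Then

$$(z_++w_+)+(z_-+w_-)\le k-1.\tag{8}$$

For real $t$ with $|t|>1$, we have $\bar f_1(t)\bar f_2(t)\ge(|t|+1)^{-2}$. By (7), $\bar G$ and $\bar Z$ have the same zeros there, and the order of $\bar G$ at $\pm1$ is at most that of $V\bar Z$. Put $e_\pm=1$ if $V(\pm1)=0$, and $e_\pm=0$ otherwise. The polynomials $P'$ and $G$ have the same zeros outside $[-1,1]$, so continuity of zeros gives

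$$n_\pm\le z_\pm+w_\pm+e_\pm.\tag{9}$$

*Step 3: The contradiction.* By (8), we have $z_++w_+\le k_+-1$ or $z_-+w_-\le k_--1$. The two cases are symmetric under $t\mapsto-t$, so assume the first. Then $k_+\ge1$, and (5) and (9) give

$$3k_+-2\le n_+\le k_+-1+e_+.$$

It follows that $k_+=n_+=e_+=1$ and $z_+=w_+=0$.

Thus $a_d=1$, and the next retained point $\tau$ is the only critical point of $P$ in $(1,\infty)$. Put $s=s(\tau)$. Then $sP(t)\to+\infty$ as $t\to+\infty$, so $s\Delta(t)\to-\infty$. On the other hand $s(1)=-s$, and (2) gives $s\Delta(1)>0$. Therefore $Z$ has a zero $\xi>1$. Since $z_+=0$, we have $\xi\to+\infty$.

In particular $k\ge2$, so $k_-=k-1\ge1$. Now (5), (8) and (9) give $3k_--2\le k_-+1$. Hence $k_-=1$ and $k=2$.

Write $Z(t)=\alpha t+\beta$. Then $-\beta/\alpha=\xi\to+\infty$, and $\bar Z$ is a nonzero constant $\bar\beta=\lim\beta$. By (6), the leading coefficient of $G$ is $\alpha(1+1/d)$. By (7), its next coefficient tends to $\bar\beta$. The sum of the zeros of $G$ therefore tends to $+\infty$. Exactly one zero is unbounded, so that zero is real and tends to $+\infty$. This contradicts $w_+=0$. □

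This compactness argument gives no numerical value of $C$. We now obtain explicit values for *lowpass problems*, by which we mean problems that satisfy Assumption 1 with

$$Y^-=[0,y^p],\qquad Y^+=[0,y^p]\cup[y^s,\pi],\qquad0<y^p<y^s<\pi.$$

Put $t_p=\cos y^p$ and $t_s=\cos y^s$. The stopband is $[-1,t_s]$, the passband is $[t_p,1]$, and the edges are $-1,t_s,t_p,1$. Given an alternation set, delete each point covered by (4) once from the list of complex zeros of $P_x'$. We call the remaining zeros *spare*.

**Lemma 3** *Let $(x,\delta)$ be a spurious local minimizer of a lowpass problem. Each of its alternation sets has the form*

$$-1\le a_0<\dots<a_N=1<\tau<\infty,$$

*where $s(\tau)=+1$ and $P_x'\le0$ on $[1,\tau]$. There is at most one spare zero. If there is one, the set contains all four edges.*

*Proof* Write $P=P_x$. By Theorem 2, the set contains an exterior point and a point of the passband. If $P$ were constant, the exterior point would be $\infty$, so that $N\ge2$. The set would also have at most one point in each band, and hence at most three points. So $P$ is not constant.

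Suppose the set contains $e$ edges. If it omits $\infty$, the number of spare zeros is at most $(N-1)-(N+2-e)=e-3$. If it contains $\infty$, this number is at most $(N-3)-(N+1-e)=e-4$. This proves the assertions about spare zeros and shows that $e\ge3$.

Between two consecutive finite exterior points of the set on the same side of $[-1,1]$, there would be a further zero of $P$, and hence two spare zeros. So each side has at most one such point. Let $\tau$ be one, and let $a\in[-1,1]$ be its neighbor in the set.

Suppose that $a$ is not the endpoint of $[-1,1]$ nearest to $\tau$. Then an edge is missing, there is no spare zero, and $P$ is strictly monotone between $a$ and $\tau$. Hence $P(a)>0$ and $s(\tau)=+1$, so $a$ is a lower point in the passband. If $\tau<-1$, both $-1$ and $t_s$ are missing from the set, contrary to $e\ge3$. If $\tau>1$, the lower constraint is violated on $(a,1]$. Thus $a$ is the nearest endpoint.

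Let $\tau>1$ and $s=s(\tau)$. Feasibility gives $s(1)P'(1)\ge0$, that is, $sP'(1)\le0$. Also $sP'<0$ just to the left of $\tau$. If $sP'$ were positive anywhere in $(1,\tau)$, there would be two spare zeros in $[1,\tau)$. Hence $sP'\le0$ on $[1,\tau]$ and $sP(1)>0$, which forces $s=+1$. For $\tau<-1$, the same argument would make $-1$ a lower point with $P(-1)>0$. This is impossible in the stopband.

Finally, suppose the set contains $\infty$. Then $e=4$ and there is no spare zero. If the preceding point is $\tau$, then $P$ increases beyond $\tau$, and $s(\infty)=+1=s(\tau)$. If it is $1$, then $s(1)P'>0$ on $[1,\infty)$, and $s(\infty)=s(1)$. Both cases contradict alternation. □

**Theorem 4** *Consider a lowpass problem.*

(a) *All spurious local minimizers have the same magnitude response and the same value.*

(b) *Let $\varphi$ be a polynomial of degree $C$ that is strictly increasing on $[-1,1]$. Let $\sigma_0,\sigma_1,\sigma_2$ be its difference quotients over $[-1,t_s]$, $[t_s,t_p]$ and $[t_p,1]$. If*

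$$2\sigma_0\le(1-t_p)\sigma_1,\qquad\frac{\sigma_2-\sigma_1}{1-t_s}\le\frac{\sigma_1-\sigma_0}{1+t_p},\tag{10}$$

*then every local minimizer with $n>C$ satisfies $\delta\le\rho_{n-C}$.*

(c) *One may take $C=2$ if $y^p+y^s\ge\pi$, and $C=8$ if $y^p=\pi/5$ and $y^s=\pi/4$.*

*Proof* For an alternation set as in Lemma 3, put $A(t)=\prod_{i=0}^N(t-a_i)$. Since $s(a_N)=-1$, the sign of $A'(a_i)$ is $-s(a_i)$. If $R\in\Pi_N$ satisfies $s(a_i)R(a_i)\le0$ for all $i$, Lagrange interpolation gives

$$R(t)=\sum_{i=0}^Nc_i\frac{A(t)}{t-a_i},\qquad c_i=\frac{R(a_i)}{A'(a_i)}\ge0.\tag{11}$$

(a) Take two spurious local minimizers, with squared magnitudes $P_1,P_2$, values $\delta_1\le\delta_2$, and points $\tau_1,\tau_2$ from Lemma 3. Formula (11), for the second minimizer, applies to $R=P_1-P_2$. If $R\ne0$, then $R>0$ and $R'>0$ on $(1,\infty)$. So $P_2(\tau_1)=-R(\tau_1)<0$. Since $P_2\ge0$ on $[1,\tau_2]$, we get $\tau_2<\tau_1$. But then $P_1'(\tau_2)=R'(\tau_2)>0$, contrary to Lemma 3. Hence $P_1=P_2$, and the active lower constraint at $t=1$ gives $\delta_1=\delta_2$.

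(b) Suppose that $\delta>\rho_{n-C}$, and write $P=P_x$. Let $Q\in\Pi_{N-C}$ be strictly feasible at level $\delta$. Then $\Delta=Q-P$ has the form (11) with all $c_i>0$. It has degree $N$, a positive leading coefficient, and zeros $r_j\in(a_{j-1},a_j)$ for $j=1,\dots,N$.

Thus $P(t)\to-\infty$ as $t\to+\infty$, and $P$ has a critical point $\tau'>\tau$. This is a spare zero, so Lemma 3 gives

$$P'=-\kappa(t-\tau)(t-\tau')\frac AV,\qquad V=(t^2-1)(t-t_s)(t-t_p),\quad\kappa>0.$$

Consequently,

$$\sum_{i,j}\frac{c_i}{(t-a_i)(t-r_j)}=\frac{\Delta'}A=\frac{Q'}A+\kappa\frac{(\tau-t)(\tau'-t)}{V}.$$

Multiply by $\varphi$ and compare the coefficients of $1/t$ at infinity. The term $\varphi Q'/A$ is $O(t^{-2})$. Writing $\Lambda$ for the divided difference at the four edges, we obtain

$$\kappa\,\Lambda\bigl((\tau-t)(\tau'-t)\varphi\bigr)=\sum_{i,j}c_i\frac{\varphi(a_i)-\varphi(r_j)}{a_i-r_j}>0.\tag{12}$$

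Since $\tau,\tau'>1$, the product $(\tau-t)(\tau'-t)$ is a positive combination of $1$, $1-t$ and $(1-t)^2$. Direct calculation gives

$$\Lambda(\varphi)=\frac12\Bigl(\frac{\sigma_2-\sigma_1}{1-t_s}-\frac{\sigma_1-\sigma_0}{1+t_p}\Bigr),$$

$$\Lambda((1-t)\varphi)=\frac{\sigma_0-\sigma_1}{1+t_p},\qquad\Lambda((1-t)^2\varphi)=\frac{2\sigma_0-(1-t_p)\sigma_1}{1+t_p}.$$

All three are nonpositive by (10), whose first inequality implies $\sigma_0\le\sigma_1$. This contradicts (12).

(c) For $\varphi=(1+t)^2$, the second condition in (10) holds with equality. Moreover,

$$(1-t_p)\sigma_1-2\sigma_0=-(1+t_p)(t_s+t_p),$$

which is nonnegative when $y^p+y^s\ge\pi$. For the edges $\pi/5$ and $\pi/4$, take

$$\varphi'(t)=(1-t)(9t^2-1)^2(6t+5)^2.$$

Integration gives $32<\sigma_0<33$, $380<\sigma_1<382$ and $355<\sigma_2<356$. Since $1-t_p>0.19$, condition (10) holds. □

**Remark 2** With the band edges of [11] and data constant on each band, every locally optimal filter with 91 taps is at least as good as the best filter with 83 taps. Also, by Theorem 4(a), the restart in Remark 1(ii) is needed at most once in a lowpass problem: any local minimizer with a smaller value is global.

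## 5 Examples

The first two examples use a common construction. Let $P\ge0$ on $[-1,1]$ have a double zero $\tau>1$ at which it has a local minimum. Reflecting one of the two corresponding zeros of a canonical factor gives a filter with exterior point $\tau$ and $s(\tau)=+1$. Given $t_s<t_p$, we define the *fitted lowpass problem* by

$$|H|\le\delta_S\ \text{ in the stopband},\qquad\bigl||H|-D_0\bigr|\le\delta\ \text{ in the passband}.$$

Here $\delta_S$ is the maximum of $\sqrt P$ on the stopband, and $D_0$ is the midpoint of the range of $\sqrt P$ on the passband. We pair the filter with its least feasible $\delta$.

**Example 1** *For every $n\ge4$ and all $\delta,\delta_S>0$ with $\delta+\delta_S<1$, some lowpass problem with $D_0=1$ and stopband bound $\delta_S$ has a spurious local minimizer of value $\delta$.*

We use a theorem of Davis [2]. If the consecutive differences of $v_1,\dots,v_{N-1}$ are nonzero and alternate in sign, then some real polynomial of degree $N$ has $N-1$ distinct real critical points at which it takes these values, in this order. Apply it to the last $N-1$ terms of

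$$\dots,\ \delta_S^2,\ 0,\ \delta_S^2,\ 0,\ (1+\delta)^2,\ 0.$$

Call the polynomial $P$ and its last critical point $\tau$. On the branch rising to $(1+\delta)^2$, define $t_s$ and $t_p$ by $P(t_s)=\delta_S^2$ and $P(t_p)=(1-\delta)^2$. Take the right endpoint where $P$ falls back to $(1-\delta)^2$. Take the left endpoint slightly to the left of the first critical point if $N>3$, and slightly to the left of $t_s$ if $N=3$. An affine change of variable moves these endpoints to $-1$ and $1$.

In the fitted problem, the upper and lower points are exactly $t_s$, $t_p$, $1$ and the first $N-2$ critical points. Together with $\tau$ they form an alternation set. Only $N+1$ of them lie in $[-1,1]$, so Theorem 2 shows that the local minimizer is spurious.

**Example 2** *The constant $2$ in Theorem 4(c) cannot be replaced by $1$. Moreover, the ratio $\delta/\rho_n$ is unbounded over the local minimizers of lowpass problems, already for $n=4$.*

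For the first claim let $n=5$, $t_s=-1/2$ and

$$P_\varepsilon(t)=(3-t)^2(1+t)(1-\varepsilon t),$$

with small $\varepsilon>0$. Define $t_p$ near $2-\sqrt5$ by $P_\varepsilon(t_p)=P_\varepsilon(1)$. Then $t_s+t_p<0$, that is, $y^p+y^s>\pi$. In the fitted problem, an alternation set is formed by $-1$, $t_s$, $t_p$, the maximizer near $1/3$, the point $1$, and $\tau=3$.

Fix a monic quartic $R$ whose zeros separate the five points $-1$, $-1/2$, $2-\sqrt5$, $1/3$ and $1$. Near these points $R$ has the favorable sign, and away from them the slack is uniform in $\varepsilon$. Hence $P_\varepsilon+\varepsilon R$ is strictly feasible for small $\varepsilon$. Its quartic terms cancel, so $\delta>\rho_4$.

For the second claim let $n=4$, $t_s=-1/2$ and $P_\varepsilon(t)=(7-3\varepsilon-t)^2(t+2)$. This cubic has its local maximum at $1-\varepsilon$. Define $t_p=1-2\varepsilon+O(\varepsilon^2)$ by $P_\varepsilon(t_p)=P_\varepsilon(1)$. The points $t_s$, $t_p$, $1-\varepsilon$, $1$ and $7-3\varepsilon$ form an alternation set in the fitted problem, and $\delta$ has exact order $\varepsilon^2$.

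As $\varepsilon\to0$, we have $D_0^2\to108$ and $\delta_S^2\to84.375$. The increasing cubic $D_0^2-8(1-t)^3$ tends to $44$ at $-1$ and to $81$ at $t_s$. It is therefore feasible with passband error $O(\varepsilon^3)$, and $\delta/\rho_4\to\infty$.

**Example 3** *Let $n\ge3$ and $K=\lfloor n/3\rfloor$. There is a positive target $D=|H(x^*,\cdot)|$, with $x^*\in\mathbb R^n$, for which the problem*

$$\min_{x\in\mathbb R^n}\ \max_{0\le y\le\pi}\bigl||H(x,y)|-D(y)\bigr|$$

*has spurious local minimizers with at least $F_{K+3}-2$ different magnitude responses. Here $F_j$ are the Fibonacci numbers, with $F_1=F_2=1$.*

Let $\varepsilon>0$ be small, and put $D(y)^2=Q_\varepsilon(\cos y)$, where

$$Q_\varepsilon(t)=\prod_{j=1}^K\bigl((t-2j)^2+\varepsilon^j\bigr)\prod_{j=1}^{K-1}(2j+1-t).$$

This polynomial lies in $\Pi_N$ and is uniformly positive on $[-1,1]$, so $\rho_n=0$. Put $s_j=(-1)^{j-1}$. Fix small disjoint closed intervals $I_j\subset(1,\infty)$, centered at $2j$, on which $s_jQ_0''>0$.

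Let $S\subset\{1,\dots,K\}$ be a nonempty set whose consecutive elements have opposite parity, and put $m=\min S$. Let $P$ minimize $\max_{[-1,1]}|\sqrt P-\sqrt{Q_\varepsilon}|$ over the closed set

$$\mathcal C_S=\Bigl\{P\in\Pi_N:\ P\ge0\text{ on }[-1,1],\ \ \min_{I_j}s_jP\le0\text{ for all }j\in S\Bigr\}.$$

A minimizer exists because the objective is coercive. Put $\Delta=Q_\varepsilon-P$. Deleting the terms $\varepsilon^j$, $j\in S$, from $Q_\varepsilon$ gives a member of $\mathcal C_S$. Hence $\|\Delta\|=O(\varepsilon^m)$.

For $j\in S$, the function $s_jP$ is strongly convex on $I_j$, uniformly for small $\varepsilon$, and $P'(2j)=O(\varepsilon^m)$. Its minimizer is therefore $\tau_j=2j+O(\varepsilon^m)$. For some constant $c_0>0$,

$$s_j\Delta(\tau_j)\ge s_jQ_\varepsilon(\tau_j)\ge c_0\varepsilon^j.$$

So $\|\Delta\|$ has exact order $\varepsilon^m$, and $\Delta$ has at least $|S|-1$ zeros in $(1,\infty)$.

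Let $S'=\{j\in S:P(\tau_j)=0\}$. By reflecting zeros of a canonical factor, choose $x$ with $P_x=P$ whose exterior points are exactly the $\tau_j$, $j\in S'$. Every $x'$ near $x$ has $P_{x'}\in\mathcal C_S$, by (1) for $j\in S'$ and by continuity for $j\in S\setminus S'$. Hence $x$ is a local minimizer. It is spurious because $\Delta\ne0$.

By Theorem 2 and (2), $\Delta$ has at least $N+1-|S'|$ zeros in $(-1,1)$. It has at most $N$ zeros in all, so $S'=S$. For $j\in S\setminus\{m\}$ it follows that

$$\Delta(\tau_j)=Q_\varepsilon(\tau_j)=O(\varepsilon^{2m}+\varepsilon^j)=o(\varepsilon^m).$$

Thus every limit of $\Delta/\varepsilon^m$ as $\varepsilon\to0$ is a nonzero polynomial with $N+1-|S|$ zeros in $[-1,1]$ and a zero at each point $2j$, $j\in S\setminus\{m\}$. It can have no others. The order of $\Delta$ determines $m$, and the limit determines the rest of $S$. Consequently, different sets $S$ give different polynomials $P$ for all small $\varepsilon$.

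Finally, let $g_j$ be the number of admissible sets with largest element $j$. Then $g_j=1+g_{j-1}+g_{j-3}+\cdots$, which gives $g_j=F_{j+1}$. Summing over $j\le K$ yields $F_{K+3}-2$.

## 6 Conclusion

Spurious local minimizers of real FIR magnitude design arise only when reciprocal real zeros take the place of some alternation points. A general target can produce exponentially many of them. When the data are constant on each of finitely many bands, they cost at most a number of taps determined by the band edges, and in the lowpass case they all have the same magnitude response. We have not obtained an explicit constant for general multiband problems. We also do not know whether the bound on the lost taps extends to the analog prefilter in [11].
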